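# Stripes at the Edge of Chaos: How CNNs with Finitely Many Channels Lose Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** With infinitely many channels, a random convolutional neural network (CNN) passes from order to chaos continuously, and at the same point as a fully-connected network. We ask what a CNN with a fixed number $c$ of channels does instead, and answer this for tanh networks with Gaussian weights. The least stable perturbations are stripes whose period is the kernel width. Their Lyapunov exponent has an exact formula, which does not involve the kernel width or the dimension and exceeds the fully-connected exponent by at least $1/(4(c+1))$. On images that the kernel tiles, its sign decides whether the nonlinear network forgets its input. The transition can also be *discontinuous*: under an explicit condition, which we verify for large bias variance and many channels, a 2D CNN retains a positive amount of memory at infinite depth exactly at the critical point, although it retains none below it. This includes $3\times3$ kernels.

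## 1 Introduction

A very deep network can only be trained from an initialization that lets information reach its last layer. The mean field theory of Poole et al. (2016) and Schoenholz et al. (2017) identifies an ordered phase, in which a random network sends all inputs to one output, and recommends initializing on its boundary. Xiao et al. (2018) carried this theory over to CNNs. As $c\to\infty$ they found the fully-connected phase boundary again, whatever the shape of the kernel. Their networks, however, had 128 channels and up to 10,000 layers, a regime in which effects of order $1/c$ per layer accumulate.

Finite width is best understood for fully-connected networks. Hanin & Nica (2020) showed that the depth-to-width ratio governs Jacobian fluctuations, and Caesar (2026) computed the shift of the edge of chaos to first order in the inverse width. For CNNs, Matveev et al. (2026) study the depth-to-channel ratio numerically, and Tamai et al. (2023) report simulations consistent with a continuous transition of directed percolation type. We know of no earlier determination of the finite-channel phase boundary, or of the spatial pattern that crosses it first.

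This paper determines both, without expanding in $1/c$. We prove a sharp inequality between the Lyapunov exponents of all spatial frequencies, and then pass from linear stability to the nonlinear network. Several ingredients have precedents. Convolutions are block diagonal in Fourier space (see Sedghi et al., 2019), and products of complex Gaussian matrices grow faster than real ones (Newman, 1986; Forrester, 2013). Synchronized lattices can lose stability at short wavelengths (Heagy et al., 1995), and a single random convolution with pooling is frequency selective (Saxe et al., 2011).

We then turn to the critical point itself. A single noisy mode with zero exponent typically dies out in probability (Athreya & Schuh, 2003). In a CNN several stripe modes are critical at once, and the nonlinearity lets each revive the others. We prove that this can sustain them forever. The argument draws on the theory of driftless reflected walks in cones (Varadhan & Williams, 1985; Fayolle et al., 1995).

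## 2 Theoretical results

This section states the results and proves the inequality on which they rest. The remaining proofs are in the Supplemental Material (SM).

### 2.1 CNNs with finitely many channels

#### 2.1.1 The network and its memory

Fix a dimension $d\ge1$, a channel number $c\ge2$, a kernel width $K=2k+1\ge3$ and scales $\sigma_w,\sigma_b>0$. Let $\phi=\tanh$. The network acts on images $h:\mathbb Z^d\to\mathbb R^c$ by

$$h^{l+1}(\alpha)=\sum_{\beta\in\{-k,\dots,k\}^d}\omega^{l+1}(\beta)\,\phi(h^l(\alpha+\beta))+b^{l+1}.\tag{2.1}$$

The entries $\omega^l_{ij}(\beta)\sim\mathcal N(0,\sigma_w^2v_\beta/c)$ and $b^l_i\sim\mathcal N(0,\sigma_b^2)$ are independent, and the variance vector $v\geq0$ sums to one. The *uniform* kernel has $v_\beta=K^{-d}$. An image has size $n$ if it is $n$-periodic in every coordinate, and $n=\infty$ imposes no constraint.

We write $|\cdot|$ for the Euclidean norm of a vector, its supremum over the pixels of an image, and the corresponding operator norms. Let $\Delta_l=\sup|h^l-\tilde h^l|$, taken over all pairs of inputs of size $n$. The range of layers $1,\dots,l+1$ lies in the range of layers $2,\dots,l+1$, so $\mathbb E\Delta_l$ is non-increasing. We call

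$$\mathcal M=\lim_{l\to\infty}\mathbb E\Delta_l$$

the *memory* of the network. The network is *ordered* if $\mathcal M=0$.

Put $W^l(\theta)=\sum_\beta\omega^l(\beta)e^{\mathrm i\theta\cdot\beta}$ and $\hat v(\theta)=\sum_\beta v_\beta e^{\mathrm i\theta\cdot\beta}$. A constant image $\bar h^l$ stays constant and follows the width-$c$ fully-connected network with weights $W^l(0)$. With $D^l=\operatorname{diag}\phi'(\bar h^l)$, a small perturbation of frequency $\theta$ is propagated by

$$J_{j,l}(\theta)=W^l(\theta)D^{l-1}W^{l-1}(\theta)\cdots D^{j+1}W^{j+1}(\theta).$$

For stationary $\bar h^l$, the exponent $\lambda(\theta)=\lim l^{-1}\log|J_{0,l}(\theta)|$ exists by the Furstenberg–Kesten theorem. The fully-connected exponent is $\lambda(0)$.

#### 2.1.2 The variance chain

For $h\in\mathbb R^c$ and $z\in\mathbb C^c$, with entrywise products, define

$$\|z\|=\frac{\sigma_w}{\sqrt c}|z|,\qquad Q(h)=\sigma_b^2+\|\phi(h)\|^2,\qquad r(h,z)=\|\phi'(h)z\|.$$

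Let $g\in\mathbb R^c$ and $\zeta\in\mathbb C^c$ be independent standard real and complex Gaussian vectors. The conditional variance of $\bar h^l$ follows the Markov chain $q\mapsto Q(\sqrt q\,g)$ on $I=[\sigma_b^2,\sigma_b^2+\sigma_w^2]$. Let $P$ be its transition operator. The densities of $\sqrt q\,g$ all dominate a fixed multiple of the density of $\sigma_bg$, so the chain converges uniformly and geometrically to a unique stationary law $\pi$. Set

$$\ell(q)=\mathbb E\log r(\sqrt q\,g,\zeta),\qquad \lambda_*=\int\ell\,d\pi.\tag{2.2}$$

The number $\lambda_*$ depends only on $(c,\sigma_w,\sigma_b)$. It is continuous in $\sigma_w$, being a locally uniform limit of $P^t\ell(\sigma_b^2)$. It is the finite-channel counterpart of the mean field exponent $\frac12\log\chi_1$.

For smooth $f$ on $I$, the bounded function $u_f=\sum_{t\ge0}P^t(f-\pi f)$ solves the Poisson equation $u_f-Pu_f=f-\pi f$. It is smooth, because $P$ maps bounded functions to smooth ones. With $u=u_\ell$ and $h=\sqrt q\,g$, the variable

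$$\xi=\log r(h,\zeta)-\lambda_*+u(Q(h))-u(q)\tag{2.3}$$

therefore has mean zero for every $q$.

### 2.2 The least stable frequencies

Call $\theta$ *resonant* if $\hat v(\theta)=\hat v(2\theta)=0$. For the uniform kernel this means that some coordinate of $\theta$ lies in $\frac{2\pi}K\{1,\dots,K-1\}$ modulo $2\pi$.

**Theorem 2.1.** *For every $v$ and $\theta$ we have $\lambda(\theta)\le\lambda_*$, with equality if and only if $\theta$ is resonant. Moreover $\lambda(\theta)\to\lambda_*$ as $\hat v(\theta),\hat v(2\theta)\to0$, and*

$$\lambda(0)\le\lambda_*-\frac1{4(c+1)}.$$

The theorem comes from a comparison within one layer. Let $(h_i,z_i)\in\mathbb R\times\mathbb C$, $i\le c$, be i.i.d. centered Gaussian pairs with

$$\mathbb Eh_i^2=q\in I,\qquad \mathbb E|z_i|^2=1,\qquad\mathbb Eh_iz_i=\rho,\qquad\mathbb Ez_i^2=\tau,$$

and define the deficit $\delta(q,\rho,\tau)=\ell(q)-\mathbb E\log r(h,z)$. Clearly $\delta(q,0,0)=0$.

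**Lemma 2.2.** *We have $\delta(q,\rho,\tau)\ge|\tau|^2/(4(c+1))$, with strict inequality if $\rho\ne0$.*

*Proof.* First replace $z_i$ by an independent copy $\tilde z_i$, one channel at a time. Put $a_i=\phi'(h_i)^2$, and let $S>0$ be the contribution of the other channels to $\sum_ja_j|z_j|^2$. Since

$$\log\frac{S+ab}{S}=\int_0^a\!\!\int_0^b\frac{S}{(S+st)^2}\,dt\,ds,$$

we have, conditionally on $S$,

$$\mathbb E\log\frac{S+a_i|z_i|^2}{S+a_i|\tilde z_i|^2}=\iint\frac{S}{(S+st)^2}\operatorname{Cov}\big(1_{a_i>s},1_{|z_i|^2>t}\big)\,ds\,dt.$$

For $0<s<1$, the event $a_i>s$ says that $|h_i|$ is below a threshold. Write $z_i=\rho h_i/q+w$, with $w$ a centered Gaussian independent of $h_i$. Anderson's (1955) inequality says that the centered Gaussian measure of a ball does not increase as its center moves outward along a ray. Hence $\mathbb P(|z_i|^2>t\mid h_i)$ is non-decreasing in $|h_i|$, and it is non-constant if $\rho\ne0$. The covariance is thus at most zero, and negative if $\rho\neq0$. It follows that $\delta(q,\rho,\tau)\ge\delta(q,0,\tau)$, strictly if $\rho\ne0$.

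Now let $\rho=0$. In law, $|z_i|^2=E_i(1+|\tau|\cos\varphi_i)$, with $E_i$ standard exponential and $\varphi_i$ uniform, all independent. Put $w_i=a_iE_i/\sum_ja_jE_j$ and $V=\sum_iw_i\cos\varphi_i$. As $V$ is symmetric,

$$\delta(q,0,\tau)=-\tfrac12\mathbb E\log(1+|\tau|V)=-\tfrac14\mathbb E\log(1-|\tau|^2V^2)\ge\frac{|\tau|^2}8\,\mathbb E\sum_iw_i^2.$$

Condition on the $a_i$, and put $f_i=a_i/(1+ta_i)$ and $d\mu=t\prod_j(1+ta_j)^{-1}dt$. The identity $x^{-2}=\int_0^\infty te^{-tx}dt$ gives $\mathbb Ew_iw_j=(1+\delta_{ij})\int f_if_j\,d\mu$. Summing over $i,j$ and applying Cauchy–Schwarz,

$$1=\int\Big[\big(\textstyle\sum f_i\big)^2+\sum f_i^2\Big]d\mu\le(c+1)\displaystyle\int\sum f_i^2\,d\mu=\frac{c+1}2\,\mathbb E\sum_iw_i^2.\qquad\square$$

### 2.3 The phase boundary

For a periodic image, $\hat h(\theta)$ denotes the average of $h(\alpha)e^{-\mathrm i\theta\cdot\alpha}$ over one period.

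**Theorem 2.3.** *Suppose $\lambda_*<0$.*

*(a) For every $v$ and every $n\le\infty$, almost surely $\limsup l^{-1}\log\Delta_l\le\lambda_*$, and $\mathcal M=0$. For the fully-connected network, $\lambda_*$ may be replaced by $\lambda_*-\frac1{4(c+1)}$ in both hypothesis and conclusion.*

*(b) Let the kernel be uniform and $n$ a finite multiple of $K$. For Lebesgue-almost every input, almost surely $l^{-1}\log|\hat h^l(\theta)|\to\lambda_*$ at every resonant $\theta\in\frac{2\pi}n\mathbb Z^d$. At every other nonzero frequency the upper limit is smaller than $\lambda_*$.*

Thus the image fades to a constant through stripes. Up to an exponentially small relative error, its deviation from its mean is a sum of $d$ images, each $K$-periodic along one axis.

From now on the kernel is uniform, and $n$ is a multiple of $K$ or is infinite. The *contrast* of an image is $\operatorname{osc}h=\sup_{\alpha,\alpha'}|h(\alpha)-h(\alpha')|$. Translation equivariance gives $\operatorname{osc}h^l\le\Delta_l$, so $\mathcal M>0$ as soon as one input satisfies

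$$\liminf_{L\to\infty}\frac1L\sum_{l=1}^L\mathbb E\operatorname{osc}h^l>0.\tag{2.4}$$

**Theorem 2.4.** *If $\lambda_*>0$, every non-constant $K$-periodic input satisfies (2.4). Hence $\mathcal M>0$.*

**Corollary 2.5.** *If $0<\lambda_*<\frac1{4(c+1)}$, the fully-connected network is ordered and the CNN is not.*

### 2.4 A discontinuous transition

Different stripe modes receive independent weights but pass through the same slopes $\phi'(\bar h^l)$. Accordingly, we split the noise (2.3) into a shared and a private part:

$$\nu_0(q)=\operatorname{Var}\mathbb E[\xi\mid h],\qquad\nu_1(q)=\mathbb E\operatorname{Var}[\xi\mid h],\qquad\bar\nu_i=\int\nu_i\,d\pi.$$

**Theorem 2.6.** *Suppose that $d\ge2$, or that $K$ has a prime factor $p\geq5$.*

*(a) If $\lambda_*=0$ and $\bar\nu_0<\bar\nu_1$, then some $K$-periodic input satisfies (2.4), so $\mathcal M>0$. For $K=3$ and $d=2$, almost every $3$-periodic input does.*

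*(b) Let $\sigma_c=\inf\{\sigma_w:\lambda_*\ge0\}$. For every sufficiently large $\sigma_b$ and all $c\ge c_0(\sigma_b)$, this number is finite and the hypotheses of (a) hold at $\sigma_w=\sigma_c$. Consequently*

$$\mathcal M=0\quad\text{for all }\sigma_w<\sigma_c,\qquad\mathcal M>0\quad\text{at }\sigma_w=\sigma_c.$$

The idea of the proof is as follows. At criticality, the negative log-amplitudes $x_\theta$ of the stripes perform driftless random walks. The nonlinearity generates frequency $\theta+\theta'$ from $\theta$ and $\theta'$, which keeps $x$ near the cone $x_{\theta+\theta'}\le x_\theta+x_{\theta'}$. Private noise drives $x$ into the walls of this cone, and each collision raises an amplitude. When private noise exceeds shared noise, the collisions restore the contrast in finite mean time.

## 3 Examples

We report no simulations, and instead apply the theorems to two settings of Xiao et al. (2018).

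**Uniform $3\times3$ kernels with 128 channels.** The least stable perturbations have period three, horizontally or vertically. Their exponent exceeds the fully-connected one by at least $1/516$, a gap that compounds to a factor above $10^8$ over 10,000 layers. On large images whose size is not a multiple of three, some frequencies are nearly resonant, so Theorem 2.1 gives nearly the same gap.

**Gaussian delta kernels.** If $v$ is concentrated at the center, the CNN applies one fully-connected network to every pixel. In the band of Corollary 2.5 it is therefore ordered, while the uniform CNN is not. The variance vector moves the phase boundary, which it cannot do at infinite width.

## 4 Discussion

At finite width, a CNN has a phase transition of its own. It occurs at $\lambda_*=0$, it proceeds through stripes, and it can be discontinuous. We have not estimated the size of the jump, which we expect to vanish as $c\to\infty$.

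Our lower bounds on the memory use periodic inputs. They do not settle what happens to a typical input on a large image, which is the setting of Tamai et al. (2023). We also do not know whether the jump survives when $\bar\nu_0\ge\bar\nu_1$, or how orthogonal kernels behave.

---

# Supplemental Material

Constants $C$ may depend on $c,K,d,\sigma_w,\sigma_b$, but not on the layer or the current state. We often use Burkholder's inequality in this form: if martingale increments have uniformly bounded moments of all orders, the maximum over $T$ steps has $L^N$ norm at most $C_N\sqrt T$.

## A Lyapunov exponents

We prove Theorem 2.1 together with a quantitative version.

**Lemma A.1.** *There are $\delta_\theta\ge0$, positive for non-resonant $\theta$ and with $\delta_0=\frac1{4(c+1)}$, such that for all $N\ge2$, $j<l$, $\theta$ and $\bar h^0$,*

$$\mathbb E\big(\log|J_{j,l}(\theta)|-(l-j)(\lambda_*-\delta_\theta)\big)_+^N\le C_Nl^{N/2}.$$

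*Proof of Lemma A.1 and Theorem 2.1.* The admissible triples $(q,\rho,\tau)$ form a compact set. Since $e^{-2|h_1|}|z_1|/C\le r(h,z)\le C|z|$, all moments of $\log r$ are bounded on this set. Representing $(h_i,z_i)$ through the square root of its covariance then shows that $\delta$ is continuous.

Let $p^j$ be a standard basis vector. For $t\ge j$ put

$$z^{t+1}=W^{t+1}(\theta)p^t/\|p^t\|,\qquad p^{t+1}=D^{t+1}W^{t+1}(\theta)p^t,$$

so that $\|p^{t+1}\|/\|p^t\|=r(\bar h^{t+1},z^{t+1})$. Given the first $t$ layers, the pairs $(\bar h^{t+1}_i,z^{t+1}_i)$ are as in Lemma 2.2, with parameters

$$\mathsf s_t=\Big(Q(\bar h^t),\ \hat v(\theta)\frac{\sigma_w^2}c\frac{\phi(\bar h^t)^Tp^t}{\|p^t\|},\ \hat v(2\theta)\frac{(p^t)^Tp^t}{|p^t|^2}\Big).$$

The Poisson equation gives

$$\log\|p^l\|=(l-j)\lambda_*-\sum_{t=j}^{l-1}\delta(\mathsf s_t)+\text{martingale}+O(1),\tag{A.1}$$

where the increments have uniformly bounded moments. Since $|\rho_t|\le\sigma_w|\hat v(\theta)|$, $|\tau_t|\le|\hat v(2\theta)|$ and $|J_{j,l}|\ge|p^l|$, the lower bounds on $\lambda(\theta)$ in Theorem 2.1 follow.

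The sequence $\mathsf s_t$ is a Markov chain with a weakly continuous kernel. Its next values of $\rho$ and $\tau$ are positive multiples of $\hat v(\theta)\sum_i\phi(h_i)\phi'(h_i)z_i$ and $\hat v(2\theta)\sum_i\phi'(h_i)^2z_i^2$. A sum of i.i.d. nonzero terms cannot vanish almost surely. So for non-resonant $\theta$, Lemma 2.2 makes $\mathbb E[\delta(\mathsf s_{t+1})\mid\mathsf s_t]$ positive everywhere. By compactness it is at least some $\delta_\theta>0$. At $\theta=0$ the vector $p^t$ is real, so $\tau_t=1$ and we may take $\delta_0=\frac1{4(c+1)}$.

The sum in (A.1) is therefore at least $(l-j)\delta_\theta$, up to another martingale and $O(1)$. Finally $|J_{j,l}p^j|=\|p^{l-1}\||z^l|$. Applying Burkholder's inequality to each of the $c$ basis vectors proves the lemma, and Borel–Cantelli gives $\lambda(\theta)\le\lambda_*-\delta_\theta$. $\square$

## B The ordered phase

Let $\boldsymbol J_{j,l}$ be the convolution with symbol $J_{j,l}(\theta)$. It has at most $(2kl+1)^d$ taps, and each is an average, with phases, of $(2kl+1)^d$ values of the symbol. Lemma A.1 and a union bound give a finite random $\Gamma\ge1$, tight uniformly in $\bar h^0$, with

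$$|\boldsymbol J_{j,l}|\le\Gamma e^{(l-j)\lambda_*+l^{2/3}}\qquad\text{for all }0\le j<l.\tag{B.1}$$

For two trajectories, put $\eta^l=h^l-\tilde h^l$ and write $\phi(h^l)-\phi(\tilde h^l)=D^l\eta^l+e^l$. Then

$$\eta^l=\boldsymbol J_{m,l}D^m\eta^m+\sum_{j=m}^{l-1}\boldsymbol J_{j,l}\,e^j.\tag{B.2}$$

Since $|\phi''|\le1$, we have $|e^j|\le\Delta_j|\eta^j|$, and $|e^j|\le|\eta^j|^2$ when $\tilde h=\bar h$.

*Proof of Theorem 2.3(a).* Take $\tilde h=\bar h$. If $4\Gamma^2|\eta^0|\sum_{j\geq0}e^{j\lambda_*+2j^{2/3}}\le1$, induction in (B.2) gives

$$|\eta^l|\le2\Gamma|\eta^0|e^{l\lambda_*+l^{2/3}}.$$

Hence there is $\epsilon>0$ such that, with probability at least $1/2$, this bound holds simultaneously for all inputs with $|\eta^0|\le\epsilon$.

With a fixed positive probability, a layer has weights so small that it maps every image to within $\epsilon$ of the constant trajectory. So the event $\{\limsup l^{-1}\log\Delta_l\le\lambda_*\}$ has conditional probability bounded below, given any number of initial layers. By Lévy's zero–one law it is almost sure. The bound $\Delta_l\le C\sum_\beta|\omega^l(\beta)|$ gives uniform integrability, so $\mathcal M=0$. In the fully-connected network only $\theta=0$ occurs, and the argument applies with $\lambda_*-\delta_0$. $\square$

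*Proof of Theorem 2.3(b).* For non-resonant $\theta\ne0$, take Fourier coefficients in (B.2) with $\tilde h=\bar h$. Lemma A.1 and part (a) bound the exponent of $\hat h^l(\theta)$ by $\max(\lambda_*-\delta_\theta,2\lambda_*)<\lambda_*$.

Let $\theta$ be resonant. Take any two trajectories whose values at layer $m$ are independent of the later weights, and put $p^l=D^l\hat\eta^l(\theta)+\hat e^l(\theta)$. Then $\hat\eta^{l+1}(\theta)=\|p^l\|\zeta^{l+1}$ for $l\geq m$, where $\zeta^{l+1}$ is a standard complex Gaussian independent of the past and of $\bar h^{l+1}$. Put $\Pi_l=\prod_{j=m+1}^lr(\bar h^j,\zeta^j)$. As in (A.1), $\log\Pi_l-(l-m)\lambda_*$ is a martingale up to $O(1)$. Also

$$\left|\frac{\|p^l\|}{\Pi_l}-\frac{\|p^{l-1}\|}{\Pi_{l-1}}\right|\le\frac{C\Delta_l|\eta^l|}{\Pi_l}.\tag{B.3}$$

For $\tilde h=\bar h$ the right side is at most $e^{\lambda_*l+o(l)}$, so $\|p^l\|/\Pi_l$ converges at that rate. If the limit is positive, $\hat h^l(\theta)$ has exponent exactly $\lambda_*$. Otherwise its exponent is at most $2\lambda_*$, and we call the trajectory *fast*. It remains to show that a standard Gaussian input is fast with probability zero.

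Almost surely every layer has an invertible derivative, so $h^m$ has a density given the weights. Let $f$ be the image equal to $\cos(\theta\cdot\alpha)$ in the first channel and zero in the others. Draw $\tilde h^m$ as a conditionally independent copy of $h^m$, given the weights and the line $h^m+\mathbb Rf$. This construction involves only the first $m$ layers. We have $\eta^m=tf$ with $t\ne0$ almost surely, and Jensen's inequality gives

$$\mathbb P(\text{both fast})\ge\mathbb P(\text{fast})^2.$$

Let $\epsilon=|\lambda_*|/10$. With probability tending to one as $m\to\infty$, we have $\phi'(\bar h^m_1)\ge e^{-\epsilon m}$ and, for all $l\ge m$ and $j<l$,

$$\Delta_l\le e^{-9\epsilon l},\qquad|\boldsymbol J_{j,l}|\le e^{(l-j)\lambda_*+\epsilon l},\qquad\Pi_l\ge e^{(l-m)\lambda_*-\epsilon l}.$$

On this event, for large $m$, induction in (B.2) gives $|\eta^l|\le2|t|e^{(l-m)\lambda_*+\epsilon l}$. The errors in (B.3) then sum to $O(|t|e^{-7\epsilon m})$, whereas $\|p^m\|\ge|t|e^{-\epsilon m}/C$. So $\hat\eta^l(\theta)$ has exponent $\lambda_*$, and the two trajectories are not both fast. Letting $m\to\infty$ gives $\mathbb P(\text{fast})=0$. $\square$

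## C Periodic images

### C.1 An exact Markov chain

Let $G=\{0,\pm\theta_1,\dots,\pm\theta_M\}$ be a nonzero subgroup of $\frac{2\pi}K\mathbb Z^d/2\pi\mathbb Z^d$. The network preserves the images with spectrum in $G$. Since $\hat v$ vanishes on $G\setminus\{0\}$, the matrices $W(0),W(\theta_1),\dots,W(\theta_M)$ are independent. Given the previous layer, the image therefore has the form

$$h=h_0+\sum_jw_j,\qquad h_0=\sqrt q\,g,\qquad w_j(\alpha)=2\operatorname{Re}\big(a_j\zeta_je^{\mathrm i\theta_j\cdot\alpha}\big),$$

with independent standard Gaussian vectors $g,\zeta_1,\dots,\zeta_M$. The state $(q,a)$ is a Markov chain. Marking its next value by a prime,

$$q'=\sigma_b^2+\|\widehat{\phi(h)}(0)\|^2,\qquad a_j'=\|\widehat{\phi(h)}(\theta_j)\|\le\sigma_w.$$

Put

$$x_j=1+\log(\sigma_w/a_j)\ge1,\quad X=\min_jx_j,\quad A=\max_ja_j,\quad Z=1+|g|+\sum_j|\zeta_j|.$$

Thus $A$ is proportional to $e^{-X}$. Taylor expansion at $h_0$ gives

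$$|a_j'-a_jr(h_0,\zeta_j)|\le CA^2Z^2,\qquad|q'-Q(h_0)|\le CAZ.\tag{C.1}$$

Under the hypothesis of Theorem 2.6, at least one of the following choices is available.

* **Case I.** $G\cong\mathbb Z_p$ with $p\ge5$ prime. We put $B=X$.
* **Case II.** $G\cong\mathbb Z_3^2$, so $M=4$. We let $B$ be the second smallest $x_j$.

In both cases $B<\infty$ for almost every input with spectrum in $G$.

**Lemma C.1.** *All moments of $X'-X$ are bounded uniformly over states with $X<\infty$. In Cases I and II the same holds for $B$.*

*Proof.* For a translation $\beta$, let $N_\beta^2=\sum_ja_j^2|1-e^{\mathrm i\theta_j\cdot\beta}|^2$. By Parseval's identity, $2N_\beta'^2$ is the spatial average of $\|\phi(h(\alpha+\beta))-\phi(h(\alpha))\|^2$. On the range of values involved, $e^{-CZ}\le\phi'\le1$. Hence, whenever $N_\beta>0$,

$$|\log(N'_\beta/N_\beta)|\le CZ+\max_j\big|\log\|\zeta_j\|\big|,$$

and $N_\beta'=0$ otherwise. Up to $O(1)$, $X$ is the minimum and $B$ the maximum of $-\log N_\beta$ over the translations that act nontrivially. $\square$

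### C.2 From return times to contrast

Suppose that, for $Y=X$ or $Y=B$, the hitting time of some set $\{Y\le Y_0\}$ has mean at most $CY^2$ from every state. By Lemma C.1, return times to this set have conditional means bounded by a constant $C'$. Let $T_1$ be the first visit and $N_L$ the number of visits up to time $L$. Adding the excursions that start by time $L$ gives

$$L\le\mathbb ET_1+C'\,\mathbb EN_L.$$

At each visit $A$ is bounded below, and the next image has $\operatorname{osc}h\ge\max_ja_j|\zeta_j|$. Therefore (2.4) holds whenever $Y$ is initially finite.

*Proof of Theorem 2.4.* Take $G$ to be the whole group. Apply (C.1) to the largest mode, and let $\xi$ be its variable (2.3). The increment of $X-u(q)$ is at most $-\lambda_*-\xi+o(1)$ in probability, uniformly as $X\to\infty$. By Lemma C.1 its mean is at most $-\lambda_*/2$ once $X$ exceeds some $X_0$. Optional stopping bounds the mean hitting time of $\{X\le X_0\}$ by $CX$. $\square$

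## D The critical point

Assume $\lambda_*=0$ and $\bar\nu_0<\bar\nu_1$, and work in Case I or II with $B<\infty$. Define $y=\operatorname{env}x$ by

$$y_j=\min\{x_{j_1}+\dots+x_{j_m}:\ \theta_j=\pm\theta_{j_1}\pm\dots\pm\theta_{j_m}\}.$$

A minimizing representation has distinct partial sums, so $m\le|G|$. The map $\operatorname{env}$ is monotone and Lipschitz, and $\operatorname{env}x\le x$. Its values form the convex cone $\mathcal K$ of its positive fixed points, which are the subadditive vectors.

We have $\min_jy_j=X$. In Case I, all $y_j\le MX$. In Case II, one coordinate is $X$ and the other three lie in $[B,B+X]$. In both cases $\Sigma=\sum_jy_j$ is comparable to $B$.

We use three lemmas. We deduce Theorem 2.6(a) from them in Section D.1 and prove them in Section D.2.

**Lemma D.1.** *(a) There are variables $r_1,\dots,r_M$ which, given $h_0$, are i.i.d. with the law of $r(h_0,\zeta)$, and which satisfy $a_j'\ge a_j(r_j-CAZ^2)$.*

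*(b) $\mathbb P(x_j'>y_j+X^{1/4})\le C\exp(-X^{1/4}/C)$.*

**Lemma D.2.** *Let $\mathcal L=\frac12\sum_{i,j}(\bar\nu_0+\bar\nu_1\delta_{ij})\partial_i\partial_j$. There is a smooth symmetric function $U$ on $(0,\infty)^M$, homogeneous of degree two, with the following properties. For $y\in\mathcal K$ with minimum $X$ and sum $\Sigma$, we have $\mathcal LU(y)\le-\Sigma/(CX)$. Within distance $X/C$ of $y$,*

$$0\le\partial_jU\le C\Sigma,\qquad|\nabla^2U|\le C\Sigma/X,\qquad|\nabla^3U|\le C\Sigma/X^2.$$

**Lemma D.3.** *In Case II there is a constant $C_1$ with the following property. For all $X_0,\Lambda>0$, there are a bounded function $f\ge0$ of the state and a constant $C_2$ such that*

$$\mathbb E[B'f'-Bf]\le\frac{C_1B+C_2}X-\Lambda B\,1_{X<X_0}.$$

### D.1 Proof of Theorem 2.6(a)

Euler's identity gives $0\le U(y)\le CB^2$. Moreover $U(y)=\kappa B^2+O(BX)$ for a constant $\kappa$. This is trivial in Case I. In Case II it follows by joining $y$ to $(0^+,B,B,B)$ within $\mathcal K$. By Lemma C.1, the change of $U(y)$ over $T\geq1$ steps therefore satisfies

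$$\|U(y(T))-U(y)\|_{L^2}\le CB(X+T)T.\tag{D.1}$$

**Step 1: one long round.** Start from a state with $X$ large, and run the chain for $T+1$ steps, where $T=\lceil X^{3/2}\rceil$. Let $S_j(t)$ be the sum, over steps $2,\dots,t$, of the variables (2.3) formed with $r_j$ from Lemma D.1(a). Let $\tilde S_j(t)$ be the sum over steps $1,\dots,t$ of those formed with $r(h_0,\zeta_j)$. Both are martingales. Let $E$ be the event that

* $x(1)\le y+X^{1/4}$ in every coordinate;
* at every step, $Z\le X$ and all $r_j\ge e^{-X/10}$;
* $|S(t)|,|\tilde S(t)|\le X^{4/5}$ throughout.

By Lemma D.1(b) and Burkholder's inequality, $\mathbb P(E^c)=O(X^{-N})$ for every $N$.

On $E$ we have $X(t)\ge0.9X$ throughout. Indeed, while this holds, the errors $|q'-Q(h_0)|$ are exponentially small, so every product of consecutive factors $r(h_0,\zeta_j)$ is at most $e^{3X^{4/5}}$. Iterating (C.1) then bounds the next value of $A$ by $e^{3X^{4/5}}(A+CTX^2e^{-1.8X})$, which continues the induction. Lemma D.1(a) now gives, on $E$,

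$$x(t)\le y-S(t)+2X^{1/4}\qquad(1\le t\le T+1).\tag{D.2}$$

Let $\tilde y$ be the right side at $t=T+1$. The function $U$ is monotone on the convex cone $\mathcal K$. It is also monotone on the ball of Lemma D.2, which contains $\tilde y$ and $\operatorname{env}\tilde y$. Thus, on $E$,

$$U(y(T+1))\le U(\operatorname{env}\tilde y)\le U(\tilde y).$$

The increments of $S$ have conditional covariance $\nu_0(q)+\nu_1(q)\delta_{ij}$. Since $\sum_{t\le T}\mathbb EA(t)=O(1)$, the Poisson equations for $\nu_0,\nu_1$ and (C.1) give

$$\mathbb ES_i(T+1)S_j(T+1)=T(\bar\nu_0+\bar\nu_1\delta_{ij})+O(1).$$

Expand $U(\tilde y)$ to second order at $y$. The shift $2X^{1/4}$ contributes $O(BX^{1/4})$. The cubic remainder on $E$ is $O(BX^{-2}X^{12/5})$. The event $E^c$ contributes $O(B)$, by (D.1) and Cauchy–Schwarz. Hence there are $\kappa_1,X_0>0$ such that, for $X\ge X_0$,

$$\mathbb EU(y(T+1))-U(y)\le T\,\mathcal LU(y)+O(BX^{2/5})\le-\kappa_1TB/X.\tag{D.3}$$

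**Step 2: summing rounds.** Use a long round when $X\ge X_0$, and a round of one step otherwise. We claim that some function $0\le\mathcal U\le CB^2$ has the following property: whenever $B$ exceeds a constant $B_0$, the mean of $\mathcal U$ decreases over the round by at least a fixed positive multiple of its length. In Case I, (D.3) shows that $\mathcal U=U(y)$ works.

In Case II, take $\mathcal U=U(y)+\epsilon Bf$ with $f$ from Lemma D.3. On $E$ we have $X(t)\ge0.9X$ and, by (D.2), $B(t)\le3B$. Lemma C.1 controls $E^c$. So over a long round the mean of $Bf$ increases by at most $C_3T(C_1B+C_2)/X$, where $C_3$ does not depend on $f$. Over a one-step round, the mean of $U$ increases by at most $C_0B$, by (D.1).

Choose $\epsilon=\kappa_1/(4C_1C_3)$, then $\Lambda$ with $\epsilon(\Lambda-C_1)\ge C_0+1$, and finally $B_0$ large. For $B>B_0$, the mean change of $\mathcal U$ is at most $-\kappa_1T/2$ in a long round, and at most $-B+\epsilon C_2\le-1$ in a one-step round. This proves the claim.

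Optional stopping now bounds the mean hitting time of $\{B\le B_0\}$ by $CB^2$, and Section C.2 gives (2.4). $\square$

### D.2 Proofs of the lemmas

*Proof of Lemma D.1(a).* Order the modes so that $a_1\ge\dots\ge a_M$. Let $m_j$ be the Fourier coefficient at $\theta_j$ of $\phi(h_0+w_1+\dots+w_{j-1})$. The omitted modes have size $O(a_jZ)$, so

$$\widehat{\phi(h)}(\theta_j)=m_j+a_j\phi'(h_0)\zeta_j+O(Aa_jZ^2).$$

If $a_j=0$, take $r_j=r(h_0,\zeta_j)$. Otherwise condition on $h_0,\zeta_1,\dots,\zeta_{j-1}$. Let $F_j$ and $F$ be the continuous distribution functions of $R_j=\|m_j/a_j+\phi'(h_0)\zeta_j\|$ and of $r(h_0,\zeta)$. Anderson's inequality gives $F_j\le F$. So $r_j=F^{-1}(F_j(R_j))$ is at most $R_j$. Its conditional law is $F$, which depends only on $h_0$. $\square$

*Proof of Lemma D.1(b).* Take a minimizing representation $\theta_j=\vartheta_1+\dots+\vartheta_m$, where $\vartheta_i=\pm\theta_{j_i}$. By splitting Gaussian variances, write the first channel of $h$ as

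$$h^\circ(\alpha)+\frac2{\sqrt m}\sum_{i=1}^m\operatorname{Re}\big(a_{j_i}\chi_ie^{\mathrm i\vartheta_i\cdot\alpha}\big),$$

with i.i.d. standard complex Gaussians $\chi_i$ independent of $h^\circ$. Let $F(\chi_1,\dots,\chi_m)$ be the first entry of $\widehat{\phi(h)}(\theta_j)$.

Take independent copies $\tilde\chi_i$. Let $DF$ be the alternating sum of $F$ over the $2^m$ ways of choosing $\chi_i$ or $\tilde\chi_i$. Applying Cauchy–Schwarz $m$ times, as in the decoupling argument of Costello et al. (2006), gives

$$\mathbb P(|F|\le s)^{2^m}\le\mathbb P(|DF|\le2^ms).$$

Writing $DF$ as an integral of $\phi^{(m)}$ over a cube gives

$$DF=m^{-m/2}\prod_ia_{j_i}\cdot\Big[\phi^{(m)}(h_{0,1})\,\mathcal P(\tilde\chi-\chi)+O(A\tilde Z^{m+1})\Big].$$

Here $\tilde Z$ has Gaussian tails, and $\mathcal P(\chi)$ is the Fourier coefficient at $\theta_j$ of $\prod_i2\operatorname{Re}(\chi_ie^{\mathrm i\vartheta_i\cdot\alpha})$.

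The polynomial $\mathcal P$ belongs to a finite list, and is nonzero because it contains $\chi_1\cdots\chi_m$. Also $\phi^{(m)}(h_{0,1})$ is a nonzero polynomial in $\tanh h_{0,1}$, whose density is bounded uniformly in $q\in I$. A fixed nonzero polynomial in Gaussian variables, or in one variable of bounded density, has modulus at most $\epsilon$ with probability at most $C\epsilon^{1/C}$ (Carbery & Wright, 2001, for the Gaussian case). Therefore

$$\mathbb P\Big(|F|\le\epsilon\prod_ia_{j_i}\Big)\le C(\epsilon+A)^{1/C}.$$

Take $\epsilon=Ce^{-X^{1/4}}$. $\square$

*Proof of Lemma D.2.* We first show that $y_j\le2\Sigma/(M+1)$ on $\mathcal K$. In Case I, relabel so that $j=1$ and $\theta_i=i\theta_1$. Then $y_1\le y_i+y_{i+1}$ for $2\le i<M$, and $y_1\le2y_M$. Pairing indices gives $\sum_{i\ge2}y_i\ge(M-1)y_1/2$. In Case II each coordinate is at most the sum of any two others, so $3y_j\le2(\Sigma-y_j)$.

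Define

$$\Psi=\Sigma^2-(1-\epsilon_0)\frac{M+1}2\sum_jy_j^2.$$

On $\mathcal K$ we have $\partial_j\Psi\ge2\epsilon_0\Sigma$. Moreover

$$\mathcal L\Psi=\binom M2(\bar\nu_0-\bar\nu_1)+O(\epsilon_0),$$

which is a negative constant for small $\epsilon_0$. In Case I, $\Sigma$ is comparable to $X$, and we take $U=\Psi$.

In Case II, put

$$R_i=\frac1{y_i}\sum_{j<j',\ j,j'\ne i}(y_j-y_{j'})^2,\qquad U=\Psi-\epsilon\,\Sigma\sum_iR_i.$$

On $\mathcal K$ we have $|y_j-y_{j'}|\le y_i$. So $|\nabla^mR_i|\le Cy_i^{1-m}$ for $0\le m\le3$, within distance $X/C$ of $y$. This gives the upper bounds on the derivatives. It also gives $\partial_jU\ge0$, once $\epsilon$ is small and $C$ is large.

Each $R_i$ is convex, and $\partial_j^2R_i=4/y_i$ for the three indices $j\ne i$. Hence $\mathcal LR_i\ge6\bar\nu_1/y_i$. Since $\mathcal L(\Sigma R_i)=\Sigma\mathcal LR_i+O(1)$,

$$\mathcal LU\le\mathcal L\Psi+C\epsilon-6\epsilon\bar\nu_1\Sigma/X,$$

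which gives the claim for small $\epsilon$. $\square$

*Proof of Lemma D.3.* Let $Y=X-u(q)+\max u$, so that $X\le Y\le X+C$.

Suppose first that $B\ge2X$. All modes but the largest are then $O(A^2)$. So (C.1) gives $A'\le A(r+CAZ^2)$, where $r=r(h_0,\zeta_j)$ for the largest mode $j$. Since $\mathbb E[Z^2/r]\le C$ and $\mathbb E\xi=0$,

$$\mathbb E[Y'-Y]\ge-Ce^{-Y}.$$

Also $A'\le CA\max_j|\zeta_j|$, so $\mathbb P(Y'\ge Y+1)\ge\kappa_2>0$.

Let $H=\psi(Y)$, where $\psi(0)=0$ and $\psi'(s)=\exp(-\mu e^{-s})$. Then $\psi$ is convex and 1-Lipschitz, and $H$ is comparable to $X$. For $t\geq0$ we have $\psi'(Y+t)-\psi'(Y)\ge\psi'(Y)\mu e^{-Y}(1-e^{-t})$. Integrating over $0\le t\le1$ and using convexity,

$$\mathbb E[H'-H]\ge\psi'(Y)e^{-Y}(-C+\kappa_2\mu/e)\ge e^{-X}/C'\qquad(B\ge2X),\tag{D.4}$$

for a fixed large $\mu$.

For $R>0$, let $\varphi(s)=s\log(s/R)-s+R$ on $(0,R]$, and $\varphi=0$ beyond $R$. Put $f=\varphi(H)\in[0,R]$. Since $\varphi''(s)\le1/s$, the Taylor remainder is at most

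$$H'\log(H'/H)-H'+H\le(H'-H)^2/H.$$

By Lemma C.1, in every state,

$$\mathbb E[f'-f]\le-\log_+(R/H)\,\mathbb E[H'-H]+C_1/X,$$

with $C_1$ independent of $R$.

If $B\ge2X$, (D.4) shows that the first term on the right is at most zero. For large $R$ it is at most $-\Lambda$ when also $X<X_0$. If $B<2X$, then $B$ times this term, and $\Lambda B1_{X<X_0}$, are bounded and vanish for large $X$. Both can therefore be absorbed into $C_2/X$.

Finally, $B'f'-Bf=B(f'-f)+f'(B'-B)$. The last term vanishes unless $H'<R$, so by Lemma C.1 its mean can also be absorbed into $C_2/X$. $\square$

## E Comparing the two noises

*Proof of Theorem 2.6(b).* In this section implied constants are absolute, and $o(1)$ refers to $c\to\infty$ at fixed $\sigma_b$.

Let $F_m(q)=\mathbb E\operatorname{sech}^m(\sqrt q\,g_1)$. This function decreases, while $\sqrt qF_m(q)$ increases to $(2\pi)^{-1/2}\int\operatorname{sech}^m$. Hence $|F_m'|\le F_m/(2q)$. For $m=4$ the limit exceeds $1/2$. Take $\sigma_b$ large and consider $1\le\sigma_w^2\le4\sigma_b$, so that $q/\sigma_b^2$ is close to one on $I$.

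We have $r^2=\sigma_w^2\bar V$, where $\bar V$ is the average of $c$ i.i.d. variables $\operatorname{sech}^4(h_i)|\zeta_i|^2$. By the arithmetic–geometric mean inequality, each negative moment of $\bar V$ stays bounded as $c\to\infty$. Thus $\log(\bar V/F_4)=\bar V/F_4-1+o(c^{-1/2})$ in $L^2$. With $\mu=F_8/F_4^2=O(\sigma_b)$, we obtain, uniformly in $q$ and $\sigma_w$,

$$\ell\to\tfrac12\log(\sigma_w^2F_4),\qquad\ell'=\mathbb E\frac{\partial_q\bar V}{2\bar V}\to\frac{F_4'}{2F_4},$$

$$4c\,\nu_1\to\mu,\qquad4c\operatorname{Var}\mathbb E[\log r\mid h]\to\mu-1.$$

Jensen's inequality gives $\lambda_*<0$ for $\sigma_w\le1$. The first limit gives $\lambda_*>0$ at $\sigma_w^2=4\sigma_b$ for large $c$. By continuity, $\sigma_c$ lies in our range and $\lambda_*=0$ there.

The second limit gives $|\ell'|\le1/(2\sigma_b^2)$ for large $c$. Since $Q(\sqrt q\,g)$ increases with $q$, the operator $P$ multiplies Lipschitz constants by at most $\sigma_w^2\sup|F_2'|\le1/2$. So $u$ has Lipschitz constant at most $\sigma_b^{-2}$. Also $c\operatorname{Var}Q(h)\le\sigma_w^4F_4=O(\sigma_b)$. The triangle inequality in $L^2$ gives

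$$2\sqrt{c\,\nu_0}\le\sqrt{\mu-1}+O(\sigma_b^{-3/2})+o(1),\qquad2\sqrt{c\,\nu_1}=\sqrt\mu+o(1).$$

Now $\sqrt\mu-\sqrt{\mu-1}\ge1/(2\sqrt\mu)$, which is at least a constant times $\sigma_b^{-1/2}$. Taking first $\sigma_b$ and then $c$ large, we get $\nu_0(q)<\nu_1(q)$ on all of $I$. Theorems 2.3(a) and 2.6(a) complete the proof. $\square$
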